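\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\KL}{KL}

\title{The Preprocessing--Query Trade-off of Spectral Clustering Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an $n$-vertex graph consists of $k$ clusters of inner conductance
at least $\varphi$ and outer conductance at most $\e\ll\varphi^2$. How much
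preprocessing is needed to find the cluster of a vertex in time about $Q$?
Starting with the work of Gluch, Kapralov, Lattanzi, Mousavifar and Sohler, the
known bounds are about $n/Q$ for preprocessing and $Q$ per query, both
multiplied by $n^{\Omega(\e/\varphi^2)}$. For constant $\e$ they therefore give
no query time below a fixed power of $n$.

We show that the overhead is a power of $Q$ rather than of $n$. Up to factors
depending on $\varphi$ and factors polynomial in $\e^{-1}\log n$, our oracle has
query time $Q^{1+O(\e/\varphi^2)}$ and preprocessing time
$n/Q^{1-O(\e/\varphi^2)}$, for every $k$. In particular, $o(n)$ preprocessing
suffices for polylogarithmic query time. The clusters may have any sizes that
are at least $Q^2$, and each is recovered with relative error $O(\e/\varphi)$.
We also prove that $Q$ probes per query require $n/Q^{1-\Omega(\e)}$ probes of
preprocessing, already for two clusters and constant $\varphi$. This determines
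the trade-off up to the constant in front of $\e$. Finally, if every vertex has
at most an $\e$ fraction of its edges leaving its cluster, then a variant of the
oracle classifies all vertices correctly.
\end{abstract}

\section{Introduction}

Graph clustering asks for a partition of the vertices into well-connected sets
with few edges between them. Spectral methods find such a partition from
eigenvectors of the graph, which is a global computation. A \emph{clustering
oracle} instead inspects a small part of the graph in advance, and then finds
the cluster of any given vertex with a few more probes.

Consider a graph made of $k$ clusters of comparable size, with inner conductance
at least $\varphi$ and outer conductance at most $\e$. Throughout the paper,
\[
\kappa:=\e/\varphi^2 .
\]
Gluch, Kapralov, Lattanzi, Mousavifar and Sohler~\cite[Theorem~3]{GKLMS} gave an
oracle with error $O(\e\log k/\varphi^3)$ per cluster when
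$\e\ll\varphi^3/\log k$. For $\delta\in(0,1/2]$, its query time is about
$(k/\e)^{O(1)}n^{\delta+O(\kappa)}$ and its preprocessing time is about
$2^{O(k^4\log^2k/\kappa)}n^{1-\delta+O(\kappa)}$.

At $\delta=1/2$ the factor $n^{O(\kappa)}$ is explained by the
$n^{1/2+\Omega(\e)}$ lower bound for testing cluster structure~\cite{CKKMP}. For
small $\delta$ it is the dominant cost. The query bound stops improving at
$n^{\Theta(\kappa)}$, and by then the preprocessing bound is no longer sublinear.
This raises the following question.

\begin{center}\fbox{\parbox{0.88\textwidth}{\centering
How fast can queries be after sublinear preprocessing? More generally, how much
preprocessing does a given query time require?}}\end{center}

\begin{theorem}[Informal]
For constant $\varphi$, small constant $\e$ and clusters of size at least $Q^2$,
preprocessing time $\approx n/Q^{1-O(\e)}$ suffices for query time $\approx Q$
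and error $O(\e)$ on every cluster. Preprocessing time $n/Q^{1-\Omega(\e)}$ is
necessary, even for two clusters.
\end{theorem}

\paragraph{Main challenges and comparison to later oracles.}
Shen and Peng~\cite{SP} made the preprocessing polynomial in $k$, assuming
$\e\ll\varphi^2/\mathrm{poly}(k)$. The best previous time bounds for general $k$
are due to Kapralov, Kochetkova and Wrzos-Kaminska~\cite{KKW}. Their query time
is $(n/k)^\delta$ and their preprocessing time is $\sqrt{nk}+k(n/k)^{1-\delta}$,
both multiplied by $n^{O(\kappa\log(1/\e))}$; they prove the case $\delta=1/2$
and sketch the others. They misclassify about a $\kappa^{1/3}$ fraction of all
vertices. Shen, Zhu, Peng and Huang~\cite{SZPH} reduce the memory below $\sqrt n$,
with space times query time $n^{1+O(\kappa)}$.

All these oracles run walks until they mix in a cluster. This takes
$\varphi^{-2}\log n$ steps, and compensating for the walks that leave the cluster
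in that time costs $n^{O(\kappa)}$. To avoid this cost we use walks that are far
too short to mix. Collisions then say nothing about a typical pair of vertices,
so a query cannot be compared with a representative of its cluster.

\paragraph{Comparison to the work of Kapralov and Kochetkova~\cite{KK}.}
Their algorithm decides whether two vertices lie in the same cluster $C$, with no
preprocessing and no assumption on the rest of the graph. It takes time about
$|C|^{1/2+O(\log\log(1/\kappa)/\log(1/\kappa))}$ and may fail on an
$O(\kappa^{1/50})$ fraction of $C$. We obtain faster queries and smaller error,
but we use preprocessing and require every vertex to be in a cluster. The two
results are incomparable.

\paragraph{Our contributions: a sparse sketch of the cluster structure.}
Let $G$ be a $d$-regular graph on $V=[n]$, with loops and parallel edges allowed
and $d\le n^{O(1)}$. A \emph{probe} returns the $i$-th neighbor of a given vertex
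in constant time.

\begin{definition}[Clustering]
A partition $C_1,\dots,C_k$ of $V$ is a $(k,\varphi,\e)$-clustering if, for every
$j$, at most $\e d|C_j|$ edges leave $C_j$, and every $S\subseteq C_j$ with
$|S|\le|C_j|/2$ has at least $\varphi d|S|$ edges to $C_j\setminus S$.
\end{definition}

Unlike~\cite{GKLMS,KKW}, we do not require $|C_i|/|C_j|=O(1)$. The algorithm is
given $n,d,\varphi,\e$ and an integer $Q\ge1$ with $Q^2\le\min_j|C_j|$. It is not
given $k$. The notation $\tO$ hides a fixed polynomial in $\e^{-1}\log n$, and
$\tO_\varphi$ also hides a factor depending only on $\varphi$.

Our first result reduces $G$ to a matrix indexed by sampled vertices
$z_1,\dots,z_N$, which we call \emph{landmarks}. Write
\[
\alpha=\frac nN,\qquad L_j=\{i\in[N]:z_i\in C_j\},\qquad
J=\sum_j\frac{\one_{C_j}\one_{L_j}^T}{\sqrt{|C_j||L_j|}}\in\R^{n\times N}.
\]
Thus $J^TJ$ projects onto the vectors that are constant on every $L_j$.

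\begin{theorem}[Landmark sketch]\label{thm:sketch}
Fix a constant $\eta\in(0,1)$ and let $\kappa$ be sufficiently small in terms of
$\eta$. In time $\tO(n/Q^{1-O(\kappa)})$, using $\tO(1)$ random bits, one can
choose landmarks, list the nonzero entries of a symmetric matrix
$A\in\R^{N\times N}$, and build a data structure representing a matrix
$\Phi\in\R^{n\times N}$. With high probability, the nonzero entries of any row of
$\Phi$ can be listed in time $\tO(Q^{1+O(\kappa)})$, and
\[
\|\Phi-J\|\le\eta,\qquad \|A-J^TJ\|\le\eta,\qquad
\alpha|L_j|=(1\pm\eta)|C_j|\ \text{ for all }j.
\]
\end{theorem}

\paragraph{Our results: a spectral clustering oracle and a lower bound.}
\begin{definition}[Clustering oracle]
A clustering oracle answers each query from its data structure, its random seed
and probes to $G$. Its answers form a partition $\wh C_1,\dots,\wh C_k$ that
depends only on $G$ and the seed. It has \emph{error} $\omega$ if, after
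renumbering, $|\wh C_j\triangle C_j|\le\omega|C_j|$ for every $j$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds whenever
$\e\le c\varphi^2$. For graphs with a $(k,\varphi,\e)$-clustering whose clusters
have size at least $Q^2$, there is an oracle that with high probability has error
$O(\e/\varphi)$ and uses
\begin{itemize}
\item $\tO_\varphi\big(n/Q^{1-O(\e/\varphi^2)}\big)$ preprocessing time and space,
\item $\tO_\varphi\big(Q^{1+O(\e/\varphi^2)}\big)$ time per query,
\item $\tO_\varphi\big(Q^{O(\e/\varphi^2)}\big)$ random bits.
\end{itemize}
The hidden function of $\varphi$ is $\exp(O(\varphi^{-3}\log^2(2/\varphi)))$. For
error $O(\e/\varphi^2)$, the bounds hold with $\tO$ in place of $\tO_\varphi$.
\end{theorem}

For clusters of comparable size, take $Q\approx\min\{n^\delta,\sqrt{n/k}\}$. The
query time is then $\tO_\varphi(n^{\delta+O(\delta\kappa)})$ and the preprocessing
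time is $\tO_\varphi(\sqrt k\,n^{1-\delta+O(\delta\kappa)})$. Hence
Theorem~\ref{thm:main} implies the main theorem of~\cite{GKLMS}. For constant
$\e$ and $\varphi$, taking $Q$ to be a large power of $\log n$ gives
polylogarithmic query time after $o(n)$ preprocessing.

Error $\Omega(\e)$ is unavoidable in general, because a graph can have several
valid clusterings (see~\cite{KKW}). It disappears when the bound on outgoing
edges holds vertex by vertex.

\begin{theorem}[Exact recovery]\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, suppose that every vertex has at most
$\e d$ edges leaving its cluster. Then there is an oracle that with high
probability has error $0$. It uses $\tO(n/Q^{1-O(\kappa)})$ preprocessing time
and space, and $\tO(Q\,n^{O(\kappa)})$ time per query.
\end{theorem}

The overhead in Theorem~\ref{thm:main} is necessary, whatever time and space the
oracle uses between its probes.

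\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $d,\varphi_0,c>0$ with the following property. Let
$0<\e<c$, let $Q$ be large enough in terms of $\e$, and let $n\ge Q^2$ be even.
Consider $d$-regular graphs on $2n$ vertices with a $(2,\varphi_0,\e)$-clustering
into equal halves. If an oracle makes at most $Q$ probes per query and, on each
such graph, misclassifies at most $1\%$ of the vertices with probability at least
$9/10$, then its preprocessing makes more than $n/Q^{1-c\e}$ probes in the worst
case.
\end{theorem}

\paragraph{Other related work.}
Collision tests for expansion go back to Goldreich and Ron~\cite{GR}. They were
extended to many clusters in~\cite{CPS,CKKMP,Peng}. Clustering a sample and
extending the result is the idea of the Nystr\"om method~\cite{FBCM} and of
compressive spectral clustering~\cite{TPGV}. Sinop~\cite{Sinop} recovers clusters
of arbitrary sizes in polynomial time, with error $O(\sqrt\kappa)$ each. We do
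not address the regime of smaller space and slower queries studied
in~\cite{KKW,SZPH}.

\section{Preliminaries}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.
Arithmetic has unit cost, and we ignore inverse polynomial rounding errors. With
high probability (w.h.p.) means with probability $1-n^{-C}$ for a constant $C$ as
large as needed.

Let $M=\frac12(I+A_G/d)$ be the lazy walk matrix, where $A_G$ is the adjacency
matrix. Then $v^T(I-M)v=\frac1{2d}\sum_{xy}(v(x)-v(y))^2$, summed over edges. For
a cluster $C$, let $M_C$ be the lazy walk on $C$ in which outgoing edges are
replaced by loops. Cheeger's inequality says that its spectral gap is at least
$\varphi^2/4$. So for $u\in\R^C$ with mean $\bar u$,
\begin{equation}\label{eq:mix}
\|M_C^\ell u\|^2\le \bar u^2|C|+e^{-\varphi^2\ell/2}\|u\|^2 .
\end{equation}

\begin{lemma}[Matrix Bernstein with limited independence]\label{lem:bern}
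Let $T_i$ be random matrices with dimensions at most $n^{O(1)}$ that are
$C\log n$-wise independent, for a large constant $C$. Suppose that
$\|T_i\|\le\beta$ and
$\|\sum_i\E T_iT_i^T\|,\|\sum_i\E T_i^TT_i\|\le\sigma^2$. Then w.h.p.
\[
\Big\|\sum_i(T_i-\E T_i)\Big\|=O(\sigma\sqrt{\log n}+\beta\log n).
\]
If the $T_i$ are positive semidefinite, one may take
$\sigma^2=\beta\|\sum_i\E T_i\|$.
\end{lemma}
\begin{proof}
Let $X$ be the centered sum. Under full independence,
$\Pr[\|X\|\ge u]\le n^{O(1)}\exp(-u^2/(2\sigma^2+4\beta u/3))$
by~\cite[Theorem~1.6]{Tropp}. Integration gives
$(\E\|X\|^p)^{1/p}=O(\sigma\sqrt p+\beta p)$ for even $p\ge\log n$. The trace of
$(XX^T)^{p/2}$ lies between $\|X\|^p$ and $n^{O(1)}\|X\|^p$, and its expectation
depends only on the $p$-wise marginals. Apply Markov's inequality to this trace.
\end{proof}

\section{Technical overview}

\subsection{Compressing the graph with short walks}
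After $O(\varphi^{-2}\log Q)$ steps, a walk has spread over about $Q^2$ vertices.
A polynomial in $M$ with no lower powers therefore has short columns, and about
$n/Q^2$ random columns approximate it in spectral norm. We use a polynomial that
approximates the projection onto the cluster indicators. Polynomial filters were
brought to this problem in~\cite{KKW}, and written in the Bernstein basis
in~\cite{KK}. Ours is a majority polynomial in $M^{\Theta(1/\e)}$, whose
coefficients have size only $Q^{O(\kappa)}$.

We run about $Q$ walks from each landmark, so about $n/Q$ in total. Their
collisions need not estimate any single entry well. They do estimate the matrix
in spectral norm, which gives Theorem~\ref{thm:sketch}. All long-range computation
then takes place on the explicit matrix $A$, with no further probes.

\subsection{From the sketch to clusters}
We round $A$ in nearly linear time by repeatedly finding clusters and projecting
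them out, as in~\cite{Sinop,GKLMS}. The step that makes the found sets disjoint
is a version of Sinop's unraveling. To find many clusters at once we add up seeds
with random signs, as in~\cite{CCF,KKW}.

Applying $\Phi$ then gives each vertex a list of possible labels. The errors of
other clusters may cover a small cluster entirely. We remove them by recursive
majority, a classical tool for reconstruction on trees~\cite{Mossel}, applied to
walks of length $\Theta(1/\e)$. A level of recursion triples the cost but, after
a few initial levels, divides the removable error by $e^{\Omega(1/\kappa)}$. This
keeps the overhead at $Q^{O(\kappa)}$ and also gives exact recovery. A last step
improves the error from $\e/\varphi^2$ to $\e/\varphi$. It simulates total
variation denoising~\cite{ROF} by coin flips.

\subsection{The lower bound}
The hard graphs encode noisy parities on a random regular graph, as
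in~\cite{Yoshida,CKKMP}. After $P$ preprocessing probes, a query meets known
vertices about $PQ/n$ times, and only at distance $\Omega(\log Q)$. We show that
each meeting yields $Q^{-\Omega(\e)}$ bits of information on average, even under
adaptive exploration.

\section{Properties of short walks in clusterable graphs}

Let $\Pi$ be the orthogonal projection onto the span of the $\one_{C_j}$. The
first lemma is standard; compare~\cite[Sections~2 and~4.1]{GKLMS}.

\begin{lemma}\label{lem:spec}
The matrix $M$ has $k$ eigenvalues in $[1-\e,1]$, and the others lie in
$[0,1-\varphi^2/4]$. The projection $P_k$ onto the top $k$ eigenvectors satisfies
$\|P_k-\Pi\|\le2\sqrt\kappa$.
\end{lemma}
\begin{proof}
Let $v$ be a unit vector. If $v=\Pi v$, only edges between clusters contribute to
$v^T(I-M)v$, and $(a-b)^2\le2a^2+2b^2$ bounds it by $\e$. If $\Pi v=0$, Cheeger's
inequality in each cluster gives $v^T(I-M)v\ge\varphi^2/4$. The eigenvalue bounds
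follow from the Courant--Fischer theorem. For $v=\Pi v$ we also get
$\|(I-P_k)v\|^2\le4\kappa$. Since the ranks are equal,
$\|P_k-\Pi\|=\|(I-P_k)\Pi\|$.
\end{proof}

Set $t=2\lceil16\varphi^{-2}\ln(2Q)\rceil$. The next proof is the spectral profile
argument of~\cite{GMT}.

\begin{lemma}[Spreading]\label{lem:spread}
For all $\ell\ge t$ and $x,y\in V$, we have $M^\ell(x,y)\le8/Q^2$, and hence
$\|M^\ell\one_x\|^2\le8/Q^2$.
\end{lemma}
\begin{proof}
Let $u$ be a probability vector with $\|u\|^2\ge8/Q^2$, and put
$g=(u-\|u\|^2/4)_+$. Then $\|g\|^2\ge\|u\|^2/2$, and $g$ is supported on at most
$Q^2/2$ vertices. Every subset $S$ of the support contains at most half of each
cluster, so at least $\varphi d|S|$ edges leave it. By the Dirichlet form of
Cheeger's inequality,
$u^T(I-M)u\ge g^T(I-M)g\ge\varphi^2\|g\|^2/4$. Thus
$\|Mu\|^2\le u^TMu\le(1-\varphi^2/8)\|u\|^2$. As $M$ never increases norms,
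$\|M^\ell\one_x\|^2\le8/Q^2$ for $\ell\ge t/2$. The entrywise bound follows by
Cauchy--Schwarz.
\end{proof}

Given $\eta$, define
\[
\tau=\lceil\eta/\e\rceil,\qquad r=\lceil2t/\tau\rceil,\qquad
h(z)=\Pr[\Bin(2r,z^\tau)\ge r],\qquad H=h(M),\qquad\Lambda=9^r .
\]

\begin{lemma}[Filter]\label{lem:filter}
The polynomial $h$ has at most $r+1$ monomials, with degrees in $[2t,2r\tau]$. The
absolute values of its coefficients sum to at most $\Lambda=O(Q^{O(\kappa)})$. If
$\kappa$ is small in terms of $\eta$, then $\|H-\Pi\|\le5\eta$.
\end{lemma}
\begin{proof}
We have $h(z)=\sum_{i\ge r}\binom{2r}{i}z^{\tau i}(1-z^\tau)^{2r-i}$. The
coefficient sum is at most $\sum_i\binom{2r}i2^{2r-i}=9^r$, and
$r\le1+O(\kappa\eta^{-1}\ln(2Q))$. Markov's inequality gives $h(z)\le2z^\tau$ and
$1-h(z)\le2(1-z^\tau)$. Hence
$\|H-P_k\|\le\max\{4\eta,2e^{-\eta/(4\kappa)}\}$. Now use Lemma~\ref{lem:spec}.
\end{proof}

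\section{A sparse landmark sketch}

Let $K$ be a large constant depending on $\eta$, and set
\[
B=\lceil K\Lambda^4\log^2n\rceil,\qquad N=\lceil Bn/Q^2\rceil,\qquad R=B^2Q .
\]
Then $Q^2/(2B)\le\alpha\le Q^2/B$. Choose $N$ uniformly random landmarks. Run $R$
walks of length $t$ from each, and store them sorted by endpoint. The landmarks
and each batch of walks in this section are generated by separate
$O(\log n)$-wise independent hash functions. This takes $\tO(1)$ random bits and
lets us regenerate any walk.

\subsection{Stability under sampling of landmarks}
Let $Z\in\R^{n\times N}$ have columns $\sqrt\alpha\,\one_{z_i}$.

\begin{lemma}\label{lem:land}
W.h.p.: (a) $\alpha|L_j|=(1\pm\eta)|C_j|$ for all $j$;
(b) $\alpha\sum_iM^\ell(z_i,y)\le2$ for all $y$ and $\ell\ge t$;
(c) $\|HZ-J\|\le7\eta$.
\end{lemma}
\begin{proof}
Both $\alpha|L_j|/|C_j|$ and $\alpha\sum_iM^t(z_i,y)$ are sums of terms in
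$[0,8/B]$ with total mean $1$. Lemma~\ref{lem:bern} gives (a), and gives (b) for
$\ell=t$. Larger $\ell$ follow by averaging.

Put $X=H-\Pi$. Lemmas~\ref{lem:spread} and~\ref{lem:filter} give
$\|X\one_z\|\le4\Lambda/Q$ for all $z$. So $XZZ^TX$ is a sum of positive
semidefinite terms of norm at most $16\Lambda^2/B$, and its mean $X^2$ has norm at
most $25\eta^2$. By Lemma~\ref{lem:bern}, $\|XZ\|\le6\eta$. Finally, $\Pi Z$ is
obtained from $J$ by scaling its $j$-th term by $\sqrt{\alpha|L_j|/|C_j|}$. Hence
$\|\Pi Z-J\|\le\eta$.
\end{proof}

\subsection{Stability under approximation by random walks}
Fix landmarks satisfying Lemma~\ref{lem:land}. Let $W=M^tZ$, and let $\wh W(y,i)$
be $\sqrt\alpha/R$ times the number of stored walks from $z_i$ that end at $y$.

Let $x_1,\dots,x_{N'}$ be either the list of all vertices or the list of
landmarks, and put $\alpha'=n/N'\le Q^2$. In both cases
Lemma~\ref{lem:land}(b) holds for this list with $\alpha'$. For $\ell\ge t$, let
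$U$ have columns $\sqrt{\alpha'}M^\ell\one_{x_i}$. Define $\wh U$ in the same way
as $\wh W$, using $\alpha'$ and $R$ fresh walks of length $\ell$ from each $x_i$.

\begin{lemma}\label{lem:coll}
W.h.p.\ every vertex is the endpoint of at most $\nu=8B^3$ stored walks, and
$\|\wh U^T\wh W-U^TW\|=O(\log n/\sqrt B)$.
\end{lemma}
\begin{proof}
The expected number of stored walks ending at a vertex is at most
$2R/\alpha\le4B^3$. Lemma~\ref{lem:bern} gives the first claim.

For a fixed matrix $Y$ with rows $Y_y$, the product $\wh U^TY$ has one term
$(\sqrt{\alpha'}/R)\one_iY_y$ for each walk from $x_i$ that ends at $y$. By
Lemma~\ref{lem:land}(b), we can apply Lemma~\ref{lem:bern} to it with
\begin{equation}\label{eq:param}
\beta=\frac{\sqrt{\alpha'}}R\max_y\|Y_y\|,\qquad
\sigma^2=\max\Big\{\frac{\alpha'}R\max_i\sum_yM^\ell(x_i,y)\|Y_y\|^2,\
\frac2R\|Y\|^2\Big\}.
\end{equation}
The same holds for $\wh W^TY$, with $\alpha,z_i,t$ in place of
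$\alpha',x_i,\ell$.

The matrix $U$ has column sums $\sqrt{\alpha'}$, row sums at most
$2/\sqrt{\alpha'}$, and entries at most $8\sqrt{\alpha'}/Q^2$. Thus $\|U\|^2\le2$
and $\|U_y\|^2\le16/Q^2$. For $\wh W^TU$, formula~\eqref{eq:param} gives
$\beta\le4/R$ and $\sigma^2\le16/R$. Hence
$\|U^T(\wh W-W)\|=O(\log n/\sqrt R)$.

The matrix $\wh W$ has column sums $\sqrt\alpha$ and row sums at most
$\sqrt\alpha\,\nu/R$, so $\|\wh W\|^2\le\alpha\nu/R$. Also, w.h.p.\ for all $x$,
\[
\sqrt\alpha\sum_yM^\ell(x,y)\|\wh W_y\|_1\le3 .
\]
Indeed, each stored walk contributes at most $8/(BR)$ to this sum, and its mean is
$\alpha\sum_iM^{\ell+t}(x,z_i)\le2$. It follows that
$\sum_yM^\ell(x,y)\|\wh W_y\|^2\le3\nu/R$. Now condition on $\wh W$ and take
$Y=\wh W$ in~\eqref{eq:param}. Both $\beta$ and $\sigma^2$ are at most
$3Q^2\nu/R^2=24/B$. So $\|(\wh U-U)^T\wh W\|=O(\log n/\sqrt B)$, and the triangle
inequality finishes the proof.
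\end{proof}

\subsection{Proof of Theorem~\ref{thm:sketch}}
Write $h(z)=\sum_\ell h_\ell z^{\ell+t}$, where every $\ell$ is at least $t$. Let
$\wh U_\ell$ be the matrix $\wh U$ for length $\ell$ and the list of all vertices.
Define $\Phi=\sum_\ell h_\ell\wh U_\ell^T\wh W$. By Lemma~\ref{lem:coll},
$\|\Phi-HZ\|=O(\Lambda\log n/\sqrt B)\le\eta$.

Repeat the construction with $h^2$ and the list of landmarks, and let $A$ be the
symmetric part of the result. Then
$\|A-Z^TH^2Z\|=O(\Lambda^2\log n/\sqrt B)\le\eta$. Lemma~\ref{lem:land} now gives
the required estimates with $O(\eta)$ in place of $\eta$, and we rescale $\eta$.

Computing a row in either construction takes $O(rR)$ walks of length $O(r\tau)$.
Each of them meets at most $\nu$ stored walks at its endpoint. So a row costs
$\tO(QB^{O(1)})$. The stored walks and the matrix $A$ together cost
$\tO(NQB^{O(1)})=\tO(nB^{O(1)}/Q)$. Finally, $B=\tO(Q^{O(\kappa)})$. \qed

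\section{The main algorithm and its analysis}

\subsection{Clustering the landmarks}
In this subsection we call the sets $L_j$ \emph{blocks} and write $\Pi_0=J^TJ$.
Hidden constants in error bounds do not depend on $\zeta$.

\begin{lemma}[Rounding]\label{lem:round}
Let $\zeta>0$ be a sufficiently small constant, and let
$\|A-\Pi_0\|\le\zeta/100$. In time $\tO(N+\mathrm{nnz}(A))$, using $\tO(1)$ random
bits, one can w.h.p.\ find disjoint sets $S_1,\dots,S_k$ such that, after
renumbering, $|S_j\triangle L_j|\le5\zeta|L_j|$ for all $j$.
\end{lemma}

The algorithm maintains a family of possibly overlapping sets, initially empty.
The invariant is that they can be indexed as $T_j$, for $j\in F\subseteq[k]$, with
$|T_j\triangle L_j|\le\zeta|L_j|$. The blocks in $F$ are \emph{found}. We run
Algorithm~\ref{alg:round} $O(\log^3n)$ times with fresh randomness, and unravel
once more at the end.

\begin{algorithm}[h]
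\caption{\textsc{FindBlocks}}\label{alg:round}
\begin{algorithmic}[1]
\State Unravel the sets $T_j$ into disjoint sets $S_j$. Let $\Pi_S$ project onto
the span of the $\one_{S_j}$.
\State Let $P'$ project onto the eigenvectors of $A(I-\Pi_S)A$ with eigenvalue
above $1/2$.
\State Choose $p=2^{-g}$, with $g$ uniform in $\{1,\dots,O(\log n)\}$. Make each
$z\in[N]$ a \emph{seed} with probability $p$, and give it a uniform sign
$\sigma_z$. Use a separate pairwise independent family for each of these choices.
\State Let $c_0(z)=1$, and let $c_1(z),\dots,c_w(z)\in\{\pm1\}$ be the binary
digits of $z$. Compute $v_a=P'\sum_{\text{seeds }z}\sigma_zc_a(z)\one_z$ for
$0\le a\le w$.
\State Let each $x$ \emph{decode} to the index with digits $\sign(v_a(x)v_0(x))$,
if there is one.
\For{each seed $z$}
\State Let $S$ consist of the $x$ that decode to $z$ and satisfy
$\|P'(\one_x-\one_z)\|^2\le0.01\|P'\one_z\|^2$.\label{ln:near}
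\State Delete from $S$ every $S_j$ with $|S\cap S_j|>|S_j|/3$.\label{ln:prune}
\State Add $S$ to the family if $S\ne\emptyset$,
$\one_S^TA\one_S\ge(1-\zeta/20)|S|$ and
$\sum_{x\in S}\|P'\one_x\|^2\le1.3$.\label{ln:test}
\EndFor
\end{algorithmic}
\end{algorithm}

The squared norms in lines~\ref{ln:near} and~\ref{ln:test} are estimated within
$1\%$ by the linear sketch $\Gamma$ of~\cite{AMS}. It has $O(\log n)$ rows, uses
$O(\log^2n)$ random bits, and w.h.p.\ gives such estimates for any $n^{O(1)}$
fixed vectors.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\textbf{Step 1: unraveling.} Consider any subfamily of the $T_j$, and call a point
\emph{shared} if it lies in at least two of its sets. A shared point lies outside
$L_j$ for at least half of the sets $T_j$ containing it. So the number of
incidences with shared points is at most
$2\zeta\sum|L_j|\le3\zeta\sum|T_j|$. Some $T_j$ therefore has at most
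$3\zeta|T_j|$ shared points. Let $S_j$ consist of its other points, remove $T_j$
from the subfamily, and repeat. The resulting sets are disjoint, and
$|S_j\triangle L_j|\le5\zeta|L_j|$. With counters for the multiplicities this
takes time $\tO(N)$.

\textbf{Step 2: the remaining subspace.} Let $k'=k-|F|$, and let $\Pi_F$ project
onto the span of the indicators of found blocks. The sets $S_j\setminus L_j$ are
disjoint, and so are the sets $L_j\setminus S_j$. Hence the matrix with columns
$(\one_{S_j}-\one_{L_j})/\sqrt{|L_j|}$ has norm $O(\sqrt\zeta)$. It follows that
$\|\Pi_S-\Pi_F\|=O(\sqrt\zeta)$.

Let $P^*$ project onto $\{v:\Pi_0v=v,\ \Pi_Sv=0\}$, a space of dimension at least
$k'$. The matrix $\Pi_0(I-\Pi_S)\Pi_0$ is the identity on this space, and is within
$O(\sqrt\zeta)$ of the rank $k'$ projection $\Pi_0-\Pi_F$. So the dimension is
exactly $k'$, and all other eigenvalues are $O(\sqrt\zeta)$. This matrix is also
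within $O(\zeta)$ of $A(I-\Pi_S)A$. By Weyl's inequality and the Davis--Kahan
theorem, $P'$ has rank $k'$ and $\Delta:=P'-P^*$ has norm $O(\zeta)$. Thus
\begin{equation}\label{eq:frob}
\|\Delta\|_F^2=O(\zeta^2k'),\qquad\|P'-(\Pi_0-\Pi_F)\|=O(\sqrt\zeta).
\end{equation}
Because the eigenvalue gap is constant, a polynomial of degree $O(\log n)$ in
$A(I-\Pi_S)A$ applies $P'$ to inverse polynomial accuracy. Computing the $v_a$ and
$\Gamma P'$ takes $O(\log n)$ such applications. The candidate sets $S$ are
disjoint, so one pass over $A$ tests them all. A round therefore takes time
$\tO(N+\mathrm{nnz}(A))$.

\textbf{Step 3: accepted sets are accurate.} Let $S$ be accepted, and put
$f_i=|S\cap L_i|/|L_i|$. The test involving $A$ gives
\begin{equation}\label{eq:sound}
\sum_i(1-f_i)|S\cap L_i|=|S|-\one_S^T\Pi_0\one_S\le\zeta|S|/16 .
\end{equation}
So some block, say $L_1$, has $f_1\ge1-\zeta/16$. After line~\ref{ln:prune}, every
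found block has $f_j<1/2$, so $L_1$ is not found. Suppose another unfound block has
$f_i>1/2$. Evaluate $P'$ on the normalized indicators of $S\cap L_1$ and
$S\cap L_i$. By~\eqref{eq:frob},
$\sum_{x\in S}P'(x,x)\ge f_1+f_i-O(\sqrt\zeta)>1.4$, which contradicts the last
test. Now~\eqref{eq:sound} gives $|S\setminus L_1|\le\zeta|S|/8$, and so
$|S\triangle L_1|\le\zeta|L_1|$. Sets accepted in the same round are disjoint and
hence match different blocks. The invariant is preserved.

\textbf{Step 4: columns of unfound blocks.} Let $L$ be an unfound block. We seek a
vector $y=\one_L+b$ with $b=\sum_{j\in F}b_j\one_{L_j}$ and $\Pi_Sy=0$. The
equations are
\[
\sum_{i\in F}\frac{|S_j\cap L_i|}{|S_j|}\,b_i=-\frac{|S_j\cap L|}{|S_j|}
\qquad(j\in F).
\]
Their matrix is within $O(\zeta)$ of the identity in the $\ell_\infty$ operator
norm, and their right sides are $O(\zeta)$. So there is a solution with
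$\|b\|_\infty=O(\zeta)$. Since $b=(\Pi_F-\Pi_S)y$, we have
$\|b\|=O(\sqrt{\zeta|L|})$. Since $P^*\Pi_S=0$, we further have
$\|P^*b\|=\|P^*(\Pi_F-\Pi_S)b\|=O(\zeta\sqrt{|L|})$. For every $z\in L$,
$|L|P^*\one_z=P^*\one_L=y-P^*b$.

By~\eqref{eq:frob}, at least half of the unfound blocks $L$ satisfy
$\sum_{x\in L}\|\Delta\one_x\|^2=O(\zeta^2)$. Fix one. At least half of its points
$z$ are \emph{good}, meaning that $\|\Delta\one_z\|^2=O(\zeta^2/|L|)$. For good $z$,
\begin{equation}\label{eq:col}
\big\||L|P'\one_z-y\big\|^2=O(\zeta^2|L|),\qquad
\|P'\one_z\|^2=(1\pm O(\sqrt\zeta))/|L| .
\end{equation}
Say that $x$ is \emph{near} $z$ if it passes the distance test of
line~\ref{ln:near}. Such an $x$ has $\|P'(\one_x-\one_z)\|\le0.11\|P'\one_z\|$, and
therefore
\begin{equation}\label{eq:near}
P'(x,z)\ge0.8/|L|,\qquad P'(x,x)\le1.25/|L| .
\end{equation}
Outside $L$ the entries of $y$ are $O(\zeta)$. So by~\eqref{eq:col}, only
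$O(\zeta^2|L|)$ points outside $L$ are near $z$. For $x\in L$ we have
$P'(\one_x-\one_z)=\Delta(\one_x-\one_z)$. So all but $O(\zeta^2|L|)$ points of $L$
are near $z$.

\textbf{Step 5: progress.} Put $q=\zeta^2/(16(w+1))$. With probability
$\Omega(1/\log n)$ we have $q\le p|L|\le2q$. Condition on this and on a given good
$z$ being a seed. Let $x\in L$ be near $z$. The contribution of the other seeds to
$v_a(x)$ has second moment at most $p\sum_{z'}P'(x,z')^2=pP'(x,x)$.
By~\eqref{eq:near} and Chebyshev's inequality, $x$ fails to decode to $z$ with
probability at most $4q(w+1)=\zeta^2/4$. Another point of $L$ is a seed with
probability at most $2q$. So with probability at least $1/2$, the point $z$ is the
only seed in $L$ and line~\ref{ln:near} gives $|S\triangle L|=O(\zeta^2|L|)$.

In that case, any $S_j$ deleted in line~\ref{ln:prune} has at least a quarter of its
points in $S\setminus L$, because $|S_j\cap L|=O(\zeta|S_j|)$. The deletions thus
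remove $O(\zeta^2|L|)$ points. For small $\zeta$ the set passes the test involving
$A$, and by~\eqref{eq:near} it passes the last test.

These events are disjoint for different good $z$. Summing over $z$ shows that $L$
is found with probability $\Omega(q/\log n)=\Omega(1/\log^2n)$. Each round
therefore multiplies the expectation of $k'$ by at most $1-\Omega(1/\log^2n)$.
After $O(\log^3n)$ rounds, $k'=0$ w.h.p.
\end{proof}

\subsection{From lists of labels to one label}\label{sec:lists}
Fix $\gamma=10^{-4}$. Apply Theorem~\ref{thm:sketch} with $\eta=\zeta/100$, then
Lemma~\ref{lem:round}, and define
\[
X_j=\{x\in V:\sqrt\alpha\,(\Phi\one_{S_j})(x)\ge1/2\}.
\]
Since $\sqrt\alpha J\one_{L_j}=(1\pm\eta)\one_{C_j}$, we have
$\|\sqrt\alpha\,\Phi\one_{S_j}-\one_{C_j}\|^2=O(\zeta|C_j|)$. Choose the constant
$\zeta$ small enough that
\begin{equation}\label{eq:lists}
|X_j\triangle C_j|\le\gamma|C_j|,\qquad\alpha|S_j|=(1\pm\gamma)|C_j| .
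\end{equation}
The $S_j$ are disjoint, so one pass over row $x$ of $\Phi$ gives the list
$\{j:x\in X_j\}$. Let $D=\tO(Q^{1+O(\kappa)})$ bound both its length and the time
to compute it.

A \emph{sampler} for functions $p_1,\dots,p_k:V\to[0,1]$ takes a vertex $x$ and
returns a random set of labels that contains $j$ with probability $p_j(x)$. Let
$\maj(u)=3u^2-2u^3$, applied entrywise. It satisfies
\begin{equation}\label{eq:maj}
|\maj(u)-o|\le3|u-o|^2\qquad(u\in[0,1],\ o\in\{0,1\}).
\end{equation}
A sampler for the $p_j$ gives one for the $\maj(M^\ell p_j)$. Run three walks of
length $\ell$, call the sampler independently at their endpoints, and keep the
labels that appear at least twice.

To estimate the $p_j(x)$, we store $O(\log n)$ independent random strings and run
the sampler once with each. The same strings are used for all $x$. By a Chernoff
bound and a union bound, w.h.p.\ all empirical frequencies are within $0.05$ of the
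$p_j(x)$.

Set $a=10^{-6}$, $\tau_1=\lceil a/\e\rceil$ and $\rho=e^{-\varphi^2\tau_1/4}$, so
that $\rho\le e^{-a/(4\kappa)}$. We first trim each cluster to a set that walks
rarely leave.

\begin{lemma}[Cores]\label{lem:core}
Every cluster $C$ has a subset $C^\circ$, with $|C\setminus C^\circ|\le96a|C|$, such
that for every $x\in C^\circ$:
(i) the $\tau_1$-step walk from $x$ leaves $C$ with probability at most $1/48$;
(ii) $(M_C^{\tau_1}\one_{C\setminus C^\circ})(x)\le1/48$.
Under the hypothesis of Theorem~\ref{thm:exact}, $C^\circ=C$.
\end{lemma}
\begin{proof}
Averaged over $x\in C$, the probability of leaving is at most $\tau_1\e/2\le a$. So
the set $Y_0$ of vertices violating (i) has size at most $48a|C|$. Under the
hypothesis of Theorem~\ref{thm:exact}, the bound $a$ holds for every $x$, and $Y_0$
is empty. If $Y_0$ is empty, take $C^\circ=C$.

Otherwise start with $Y=Y_0$, and add vertices $x$ with
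$(M_C^{\tau_1}\one_Y)(x)>1/48$ one at a time. If $|Y|$ reached $2|Y_0|$,
then~\eqref{eq:mix} would give
\[
\frac{|Y|}{2\cdot48^2}\le\|M_C^{\tau_1}\one_Y\|^2\le(96a+\rho^2)|Y|,
\]
which is false for small $\kappa$. So the process stops earlier, and we take
$C^\circ=C\setminus Y$.
\end{proof}

\begin{lemma}[Recursive majority]\label{lem:maj}
For every $\xi\in(0,1/4)$ there is an $s$ with
$3^s=O(\xi^{-O(\kappa)}\log^2(1/\xi))$ and the following property. Let
$p^0:V\to\{0,1\}$ differ from $o\in\{0,1\}$ on $m_0\le|C|/24$ vertices of a cluster
$C$, and let $p^{i+1}=\maj(M^{\tau_1}p^i)$. Then $|p^s-o|\ge0.4$ on at most
$3\xi m_0$ vertices of $C^\circ$.
\end{lemma}
\begin{proof}
Put $e_i=|p^i-o|$ and $u_i=(e_i-\frac1{24})_+\one_{C^\circ}$. Let $\bar u_i$ be the
mean of $u_i$ on $C$. Couple the walks of $M$ and $M_C$ until the first leaves $C$.
On $C^\circ$, Lemma~\ref{lem:core} then gives
$M^{\tau_1}e_i\le\frac1{12}+M_C^{\tau_1}u_i$. By~\eqref{eq:maj}, on $C^\circ$ we have
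$e_{i+1}\le\frac1{24}+6(M_C^{\tau_1}u_i)^2$. Using~\eqref{eq:mix} and
$\rho\le1/12$,
\[
\bar u_{i+1}\le6\bar u_i(\bar u_i+\rho^2)\le\bar u_i\max\{12\bar u_i,\rho\}.
\]
Initially $12\bar u_0\le1/2$. While $12\bar u_i>\rho$, we have
$12\bar u_{i+1}\le(12\bar u_i)^2$. So after
$\lceil\log_2\log_2(1/\xi)\rceil$ steps, $12\bar u_i\le\max\{\xi,\rho\}$. Another
$\lceil\ln(1/\xi)/\ln(1/\rho)\rceil$ steps give $\bar u_s\le\xi\bar u_0$. Every
vertex counted in the statement has $u_s\ge1/3$. The bound on $3^s$ follows from
$\ln(1/\rho)\ge a/(4\kappa)$.
\end{proof}

Run this recursion for all labels at once, starting from $p_j^0=\one_{X_j}$. Say that
$j$ \emph{passes} at $x$ if its empirical frequency is at least $1/2$. Let
$\lambda(x)$ be a passing label with the smallest $|S_j|$, breaking ties by index.
If no label passes, $\lambda(x)$ is undefined.

\begin{lemma}\label{lem:label}
The value $\lambda(x)$ can be computed in time
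$\tO(D\,\xi^{-O(\kappa)}\log^{O(1)}(1/\xi))$. W.h.p., for every $i$, we have
$\lambda(x)=i$ for all but $6\xi D|C_i|$ vertices $x\in C_i^\circ$.
\end{lemma}
\begin{proof}
The sampler computes $3^s$ lists, which gives the time bound. If $\lambda(x)\ne i$,
then either $i$ does not pass, or some $j\ne i$ with $|S_j|\le|S_i|$ passes. For such
$j$, \eqref{eq:lists} gives $|X_j\cap C_i|\le\gamma|C_j|\le2\gamma|C_i|$. Apply
Lemma~\ref{lem:maj} on $C_i$, with $o=1$ for $i$ and $o=0$ for each such $j$. The
number of affected vertices is at most
$3\xi\big(|C_i\setminus X_i|+\sum_j|X_j\cap C_i|\big)\le6\xi D|C_i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Answer with $\lambda$, using $\xi=1/(7Dn)$. Every core is the whole cluster, and
Lemma~\ref{lem:label} allows fewer than one error in it. The preprocessing consists
of Theorem~\ref{thm:sketch}, Lemma~\ref{lem:round} and drawing $\tO(n^{O(\kappa)})$
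random bits. The last cost is $\tO(n/Q)$, since $Q\le\sqrt n$.
\end{proof}

\subsection{Reducing the error to $O(\e/\varphi)$}
Call functions $p_1,\dots,p_k:V\to[0,1]$ \emph{$\omega$-accurate} if
$p_i+p_j\le1$ for all $i\ne j$, and $\|p_j-\one_{C_j}\|_1\le\omega|C_j|$ for all
$j$. In that case $|p_j-\one_{C_j}|$ has mean at most $\omega$ on \emph{every}
cluster, since $p_j\le1-p_i$ on $C_i$. All operators below are monotone and commute
with $p\mapsto1-p$. They therefore preserve the inequalities $p_i\le1-p_j$.

\begin{lemma}\label{lem:lin}
Let $\tau_2=\lceil16/\varphi^2\rceil$. If the $p_j$ are $\omega$-accurate with
$\omega\le1/200$, then the $\maj(M^{\tau_2}p_j)$ are
$(\omega/2+O(\kappa))$-accurate.
\end{lemma}
\begin{proof}
Let $C=C_j$ and $v=p_j-\one_C$. Then $\|v\|^2\le\|v\|_1$ and
$\|\Pi v\|^2\le\omega\|v\|_1$. Lemma~\ref{lem:spec} gives
$\|M^{\tau_2}-\Pi\|\le1/10$. Hence $\|M^{\tau_2}v\|^2\le\omega|C|/25$. Also,
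$\|M^{\tau_2}\one_C-\one_C\|^2\le\|M^{\tau_2}\one_C-\one_C\|_1\le\tau_2\e|C|$.
By~\eqref{eq:maj}, the new error is at most $6(\omega/25+\tau_2\e)|C|$.
\end{proof}

To gain another factor $\varphi$, we use a diffusion whose speed along an edge
depends mainly on the sign of the difference. Set $m=\lceil(5000/\varphi)^2\rceil$.
For independent $I_u\sim\Bin(m,u)$ and $I_v\sim\Bin(m,v)$, define
\[
\psi(u,v)=\E\sign(I_v-I_u),\qquad
(\mathcal Fp)(x)=\frac1d\sum_{y\sim x}\Big(p(x)+\frac{\psi(p(x),p(y))}{2m}\Big).
\]
A sampler for the $\mathcal Fp_j$ picks a random neighbor $y$ and makes $m$ calls at
each of $x$ and $y$. A label seen $I$ times at $x$ and $I'$ times at $y$ is returned
with probability $(I+\frac12\sign(I'-I))/m$. One uniform integer in $[2m]$ serves
all labels. This probability lies in $[0,1]$, is nondecreasing in $I$ and $I'$, and
is complemented by $(I,I')\mapsto(m-I,m-I')$. So $\mathcal F$ is monotone and
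commutes with $p\mapsto1-p$.

The function $\psi$ is antisymmetric, and for $u\le v$,
\begin{equation}\label{eq:psi}
0\le\psi(u,v)\le m(v-u),\qquad\psi(u,v)\ge1/2\ \text{ if }v-u\ge2/\sqrt m .
\end{equation}
The first bound follows by coupling $\Bin(m,v)$ above $\Bin(m,u)$, since $\sign$ is
$1$-Lipschitz on the integers. The second follows from Chebyshev's inequality.

\begin{lemma}\label{lem:tv}
Let $T=\lceil16m/\varphi\rceil$. If the $p_j$ are $\omega$-accurate with
$\omega\le1/200$, then the $\maj(\mathcal F^Tp_j)$ are
$(\omega/2+O(\e/\varphi))$-accurate. Here $\mathcal F^T$ is the $T$-th iterate.
\end{lemma}
\begin{proof}
Let $C=C_j$, $e_i=|\mathcal F^ip_j-\one_C|$ and $\mathcal E_i=\|e_i\|^2$. Along an
edge that does not cross the boundary of $C$, a step only moves error from one
endpoint to the other. The boundary edges add at most $\e|C|/m$ to $\|e_i\|_1$ per
step. So all iterates up to $T$ are $\omega'$-accurate, where
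$\omega'=\omega+17\e/\varphi\le1/100$.

By Jensen's inequality, $e_{i+1}(x)^2$ is at most the average of the squared errors
of the $d$ terms defining $\mathcal F$ at $x$. We group these terms by edges.
Consider a non-boundary edge whose endpoint errors differ by $\theta$. The two errors
move toward each other by $|\psi|/(2m)$, which is at most $\theta/2$
by~\eqref{eq:psi}. Their squares therefore lose a total of at least
\[
\frac{\theta|\psi|}{2m}\ge\frac{(\theta-2/\sqrt m)_+}{4m}.
\]
On a boundary edge the two squares gain at most $2/m$ in total.

Put $b=1/50$. The set $\{e_i>b\}$ has size at most $\omega'|C|/b$ and contains at
most half of each cluster. Consider the edges inside clusters that touch this set.
Integrating the inner conductance bound over the level sets above $b$ shows that the
sum of their differences $\theta$ is at least
\[
\varphi d\sum_x(e_i(x)-b)_+\ge\varphi d\,(\mathcal E_i-b\omega'|C|).
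\]
Here we used $e^2\le be+(e-b)_+$ for $e\in[0,1]$. There are at most $d\omega'|C|/b$
such edges, and $2/(b\sqrt m)\le b\varphi$. Hence
\[
\mathcal E_{i+1}\le\mathcal E_i-\frac\varphi{4m}\big(\mathcal E_i-2b\omega'|C|\big)
+\frac{2\e|C|}m .
\]
Iterating gives $\mathcal E_T\le(e^{-4}\omega+2b\omega'+8\e/\varphi)|C|$.
By~\eqref{eq:maj}, the new error is at most
$3\mathcal E_T\le(\omega/2+O(\e/\varphi))|C|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Correctness.} Take $\xi=\gamma/D$ in Section~\ref{sec:lists}, and let $p_j$
be the indicator of $\{x\in X_j:\lambda(x)=j\}$. These sets are disjoint.
By~\eqref{eq:lists} and Lemmas~\ref{lem:core} and~\ref{lem:label}, the $p_j$ are
$(96a+7\gamma)$-accurate, and $96a+7\gamma<1/200$. Apply Lemma~\ref{lem:lin}
$O(\log(1/\kappa))$ times to reach accuracy $O(\kappa)$. Then apply
Lemma~\ref{lem:tv} $O(\log(2/\varphi))$ times to reach $O(\e/\varphi)$.

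Estimate the final functions with new stored strings, and put $x$ in $\wh C_j$ if the
frequency of $j$ exceeds $0.6$. Since $p_i+p_j\le1$, at most one label qualifies.
Every $x\in\wh C_j\triangle C_j$ has $|p_j(x)-\one_{C_j}(x)|\ge0.35$. So
$|\wh C_j\triangle C_j|\le\omega|C_j|$ for a known $\omega=\Theta(\e/\varphi)$.

\textbf{Completing the partition.} At most $\sum_j\lfloor\omega|C_j|\rfloor$ vertices
have no label. If $\omega Q^2\ge\log n$, label them using an $O(\log n)$-wise
independent hash function that picks $j$ with probability
$|S_j|/\sum_i|S_i|\le2|C_j|/n$. By Lemma~\ref{lem:bern}, label $j$ receives
$O(\omega|C_j|+\log n)=O(\omega|C_j|)$ of them. Otherwise $Q=\tO(1)$, and the
preprocessing can afford to classify every vertex. It then distributes the unlabeled
ones, giving at most $\lfloor2\omega|\wh C_j|\rfloor$ to label $j$, and stores the
result.

\textbf{Time, space and random bits.} Apart from the case just treated, the
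preprocessing is dominated by Theorem~\ref{thm:sketch} and Lemma~\ref{lem:round}. One
evaluation of $\lambda$ costs $\tO(D^{1+O(\kappa)})=\tO(Q^{1+O(\kappa)})$. The
applications of Lemma~\ref{lem:lin} multiply this by $\kappa^{-O(1)}$. Those of
Lemma~\ref{lem:tv} multiply it by
\[
(2m)^{O(T\log(2/\varphi))}=\exp(O(\varphi^{-3}\log^2(2/\varphi))).
\]
Omitting them gives the variant with error $O(\kappa)$. The stored strings for
$\lambda$ have $\tO(D^{O(\kappa)})=\tO(Q^{O(\kappa)})$ bits, and all other randomness
has $\tO_\varphi(1)$ bits. All of it is fixed in advance, so the answers depend only
on $G$ and the seed. \qed

\section{A matching lower bound}

\subsection{Adaptive queries on a noisy tree}
Consider a rooted tree with all leaves at depth $r\ge1$. The root has a sign. Each
child independently copies the sign of its parent, flipping it with probability
$\theta\in(0,1/2)$. A randomized strategy adaptively asks for signs of leaves. Let
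$\mu_+$ and $\mu_-$ be the laws of its transcript given the root sign. The next lemma
is an adaptive form of the information decay studied in~\cite{ES}.

\begin{lemma}\label{lem:tree}
If $q$ is the number of distinct leaves asked for, then
\[
\KL(\mu_+\|\mu_-)\le K_r\,\E_{\mu_+}q,\qquad K_r=(1-\theta)^{r-1}\ln(1/\theta).
\]
\end{lemma}
\begin{proof}
For $r=1$, each new leaf adds at most $\ln(1/\theta)$, by the chain rule. Let $r>1$.
The subtrees of the children are independent given the root. So the log-likelihood
ratio of a transcript is a sum with one term for each child.

Fix a child. View the strategy as acting on its subtree alone, with the other
subtrees simulated as if the root were $+$. Let $\nu_\pm$ be the law of the
transcript when this child has sign $\pm$. Then $\mu_+=(1-\theta)\nu_++\theta\nu_-$,
and the expectation of this child's term is
\[
\KL\big((1-\theta)\nu_++\theta\nu_-\,\big\|\,\theta\nu_++(1-\theta)\nu_-\big)
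\le(1-2\theta)\KL(\nu_+\|\nu_-).
\]
The inequality is joint convexity, as the two mixtures share the part
$\theta(\nu_++\nu_-)$. Let $q'$ count the leaves asked for in this subtree. By
induction, the right side is at most $(1-2\theta)K_{r-1}\E_{\nu_+}q'$. We have
$\E_{\nu_+}q'\le\E_{\mu_+}q'/(1-\theta)$ and $1-2\theta\le(1-\theta)^2$. So the term
is at most $K_r\E_{\mu_+}q'$. Sum over the children.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Here $o(1)$ refers to $Q\to\infty$ with $\e$ fixed.

\textbf{The instance.} Let $G_0$ be the union of $d$ independent uniformly random
perfect matchings on $[n]$. For suitable constants $d$ and $\varphi_0$, it has
conductance at least $2\varphi_0$ with probability $1-o(1)$~\cite{Friedman}. Give the
vertices independent uniform signs $\sigma_v$. Label each edge $uv$ by
$w_{uv}=\sigma_u\sigma_v$, flipped independently with probability $\theta=\e/2$. The
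graph $G$ has vertex set $[n]\times\{\pm1\}$. The $i$-th neighbor of $(u,o)$ is
$(v,o\,w_{uv})$, where $uv$ is in the $i$-th matching. A probe thus reveals one edge
of $G_0$ and its label.

An assignment $\sigma'$ \emph{violates} $uv$ if $w_{uv}\ne\sigma'_u\sigma'_v$. Let
$\sigma^*$ violate the fewest edges, and let $C_\pm=\{(v,\pm\sigma_v^*):v\in[n]\}$.
With probability $1-o(1)$, the assignment $\sigma$ violates at most $\e dn/2$ edges,
and then so does $\sigma^*$. Hence at most $\e dn$ edges join $C_+$ and $C_-$. By
optimality, $\sigma^*$ satisfies at least half the edges of every cut of $G_0$. Each
$C_\pm$ induces a copy of the satisfied edges. So $C_+,C_-$ is a
$(2,\varphi_0,\e)$-clustering.

Every edge leaving $\{v:\sigma_v\ne\sigma_v^*\}$ is violated by one of the two
assignments. So, up to a global sign, they differ on at most
$\e n/(2\varphi_0)\le n/100$ vertices if $c$ is small. Pick $x,x'\in[n]$ independently
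and uniformly, and ask the oracle whether $(x,+)$ and $(x',+)$ get the same label. Its
answer predicts $\sigma_x\sigma_{x'}$ with probability at least
$0.9\cdot0.97^2-o(1)>0.8$.

\textbf{The exploration.} Suppose the preprocessing makes at most $P=n/Q^{1-c\e}$
probes. Note that $Q\le P=o(n)$. Reveal information in three phases.
\begin{enumerate}
\item Run the preprocessing and the query for $x'$. Reveal $\sigma$ on $x'$ and on all
vertices touched.
\item Reveal all edges incident to vertices at distance less than
$r=\lfloor\frac12\log_dQ\rfloor$ from $x$, with their labels.
\item Run the query for $x$.
\end{enumerate}
Only $O(P)$ vertices are ever seen. Given the past, a newly revealed edge leads to an
already seen vertex with probability $O(P/n)$. Call this a \emph{collision}. Phase~2
reveals $O(\sqrt Q)$ edges. So with probability $1-O(\sqrt QP/n)=1-o(1)$, they form a
tree of depth $r$ that avoids the vertices of phase~1. The expected number of
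collisions in phase~3 is $O(QP/n)=O(Q^{c\e})$.

\textbf{Reduction to the tree.} Condition on $G_0$, on $x,x'$, on the seed and on the
first two phases. Assume that phase~2 produced such a tree. Then $\sigma_x$ is uniform.
Multiplying each $\sigma_v$ in the tree by the labels on its path from $x$ gives the
process of Lemma~\ref{lem:tree}.

Phase~3 can be simulated by a strategy that asks for leaves. For every seen vertex
outside the interior of the tree, the simulator knows its sign either explicitly or
relative to one leaf. If the oracle probes an unseen vertex, the simulator draws its
sign. If a new edge leads to an unseen vertex, it draws a uniform label and an
independent flip, which determine the new sign relative to the old one. At a collision
it asks for at most two leaves, learns the signs of both endpoints, and draws the label.
No new edge touches the interior of the tree, so this simulation is exact.

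Apply Lemma~\ref{lem:tree} and average over the conditioning. Fixing $\sigma_x=+$ at
most doubles the expected number of collisions. The expected divergence between the
transcripts for $\sigma_x=+$ and $\sigma_x=-$ is therefore
\[
O\big(\ln(2/\e)\,(1-\e/2)^{r-1}Q^{c\e}\big)
=O\big(\ln(2/\e)\,Q^{c\e-\e/(4\ln d)}\big),
\]
which is $o(1)$ for $c\le1/(8\ln d)$. By Pinsker's and Jensen's inequalities, $\sigma_x$
can be predicted with probability at most $1/2+o(1)$. Since $\sigma_{x'}$ was revealed,
this contradicts the success probability $0.8$. \qed

\end{document}
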